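\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\td}{\mathbb{T}^{d}}
\newcommand{\rd}{\mathbb{R}^{d}}
\newcommand{\zd}{\mathbb{Z}^{d}}
\newcommand{\HN}{\overline{\mathcal{H}}_N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\DC}{DC}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Sharp rates for the Markov chain approximation of the weak KAM equation on Diophantine invariant tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continuous time Markov chain (upwind) approximation of the weak KAM equation on a lattice of step $1/N$ in $\td$, $d\geq2$. We assume that the Lagrangian is smooth and Tonelli, and that the equation has a smooth solution whose optimal flow is smoothly conjugate to a linear flow. If the frequency is Diophantine with exponent $\tau>2$, the lattice solutions converge at the rate $N^{-1/2-1/\tau}$ and the lattice Mather measures at the rate $N^{-1/(2\tau)}$. The effective Hamiltonian has an explicit first order expansion with remainder $O(N^{-1-1/\tau})$. For every frequency whose exact Diophantine exponent lies in $(2,\infty)$, a completely integrable example shows that all three orders are optimal. For almost every frequency, the worst case order for solutions is $\min\{1,\frac12+\frac1{d-1}\}$, although the truncation error is $O(1/N)$. If $d\geq5$, then for each nonresonant frequency first order accuracy fails on an open set of tori that includes real analytic ones.

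\medskip\noindent\textbf{MSC:} 49L25, 37J40, 37J51, 60J28, 65N15.
\end{abstract}

\section{Introduction}
\paragraph{Overview of the main results.}
Let $L$ be a Lagrangian on the torus $\td$ with Hamiltonian $H$. The weak KAM equation asks for a function $u$ and a number $\bar H$ such that
\begin{equation}\label{eq:wkam}
H(x,-\nabla u)=\bar H .
\end{equation}
Averboukh~\cite{Av} discretized it by replacing curves with a controlled Markov chain on $\Lambda_N\triangleq(h\zd)/\zd$, where $h=1/N$. Under a control $v\in\rd$, the generator of the chain is
\[
Q^N(v)\phi(x)\triangleq\frac1h\sum_{i=1}^d\Big(v_i^+\big[\phi(x+he_i)-\phi(x)\big]+v_i^-\big[\phi(x-he_i)-\phi(x)\big]\Big).
\]
This leads to the upwind scheme
\begin{equation}\label{eq:lattice}
\min_{v\in\rd}\big[Q^N(v)\varphi_N(x)+L(x,v)\big]=-\HN,\qquad x\in\Lambda_N .
\end{equation}
It is proved in~\cite{Av} that $|\HN-\bar H|\leq CN^{-1/2}$. For the functions $\varphi_N$ and the lattice Mather measures $\mu_N$, that paper gives convergence along subsequences, without a rate.

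A rate requires some hypothesis on the dynamics. Indeed, let $d=1$ and $L=v^2/2+V(x)$, where $V\geq0$ vanishes exactly at $1/2$ and $1/3$. Then $\mu_N$ is the Dirac mass at $(1/2,0)$ for $N=2^n$ and at $(1/3,0)$ for $N=3^n$.

We treat the situation of classical KAM theory. The Lagrangian is smooth and Tonelli, equation~\eqref{eq:wkam} has a smooth solution $u$, and the optimal velocity field $b$ is smoothly conjugate to a constant vector $\omega$. The truncation error of the scheme is then $O(1/N)$, which suggests first order convergence. The actual order turns out to depend on the arithmetic of $\omega$.

Suppose that $|k\cdot\omega|\geq\gamma|k|^{-\tau}$ for all nonzero $k\in\zd$, with $\tau>2$. Theorem~\ref{th:upper} states that, after a constant is added to $\varphi_N$,
\[
\max_{\Lambda_N}|\varphi_N-u|\leq CN^{-\frac12-\frac1\tau},\qquad
\Big|\HN-\bar H+\frac\kappa N\Big|\leq CN^{-1-\frac1\tau},\qquad
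W_1(\mu_N,\mu)\leq CN^{-\frac1{2\tau}} .
\]
Here $\mu$ is the Mather measure, $\kappa$ is an explicit constant, and $W_1$ is the Kantorovich distance. With no condition on $\omega$, the error of the solution is still $O(N^{-1/2})$.

Theorem~\ref{th:sharp} shows that these three orders are optimal in every dimension $d\geq2$, for every frequency whose exact Diophantine exponent lies in $(2,\infty)$. For almost every $\omega$, the worst case order for solutions equals $1$ when $d=2,3$ and $\frac12+\frac1{d-1}$ when $d\geq4$ (Corollary~\ref{cor:order}).

The extremal examples are $C^\infty$ and specially constructed, but the loss of accuracy is a stable phenomenon. For $d\geq5$ and any nonresonant $\omega$, Theorem~\ref{th:open} provides an open set of tori on which the error is not $O(1/N)$. For $d\geq6$, the order on this set is at most $\frac{4d+4}{5d-1}<1$. We do not determine the exact order there.

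The reason for the loss is visible in the leading term of the truncation error, which is $hf$ with $f=\frac12\sum_i|b_i|u_{x_ix_i}$. This function has corners where a component of $b$ changes sign. Its Fourier coefficients may therefore decay too slowly to compensate for the small divisors $k\cdot\omega$. If no component changes sign, the scheme is of first order for every Diophantine frequency.

Our upper bounds have two ingredients. First, $f$ is a difference of semiconvex functions, and for averaging along the flow this is as good as having two bounded derivatives. Second, the error satisfies a Harnack type inequality, even though the numerical diffusion degenerates where $b_i=0$.

\paragraph{Literature overview.}
The order $1/2$ for monotone approximations of evolutionary Hamilton-Jacobi equations goes back to Crandall and Lions~\cite{CL}. For the linear upwind scheme, Delarue and Lagouti\`ere~\cite{DL} explained this order by the fluctuations of a Markov chain. Soga~\cite{SogaWalk} built a weak KAM theory for discrete time random walks, and Camilli and Mendico~\cite{CM} recently analyzed a fully discrete variational scheme. As in~\cite{Av}, the general results of these two works concern the effective Hamiltonian and limits of solutions along subsequences. For the viscous approximation, Tu and Zhang~\cite{TZ} proved a first order rate for the effective Hamiltonian. Under hyperbolicity assumptions, selection by a difference scheme is studied in~\cite{SogaSel}, and sharp vanishing discount rates are obtained in~\cite{Ni}.

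The results closest to ours are the H\"older type error bounds on KAM tori due to Bessi~\cite{Bessi} for vanishing viscosity, to Soga~\cite{SogaMore} for the Lax-Friedrichs scheme in one space dimension, and to Mitake and Soga~\cite{MS} for vanishing discount. They follow a trajectory until it nearly fills the torus. We use this idea too, with the filling time of Bourgain, Golse and Wennberg~\cite{BGW}. Combined only with a Lipschitz bound, it yields an exponent that tends to zero as $\tau\to\infty$, whereas our exponent for solutions stays above $1/2$. The stability of Mather measures on KAM tori under perturbations of the Lagrangian is examined in~\cite{SZZ}. Rates for quasi-periodic Birkhoff averages are applied to Hamilton-Jacobi equations in~\cite{TZZ}.

Our Harnack inequality combines doubling of variables with the standard coupling of jump processes. Deriving such inequalities from a coupling with an added drift is an idea of Arnaudon, Thalmaier and Wang~\cite{ATW}. The competition between small divisors and the Fourier decay of a convex body, used in the last section, is familiar from discrepancy theory; see Dolgopyat and Fayad~\cite{DF}.

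\paragraph{Organization of the paper.}
Section~\ref{sect:prel} contains the assumptions and the facts taken from~\cite{Av}. The Harnack inequality is proved in Section~\ref{sect:stab} and the averaging estimates in Section~\ref{sect:aver}. Section~\ref{sect:upper} establishes the rates, and Section~\ref{sect:sharp} shows that they are optimal. Section~\ref{sect:open} deals with the open set of tori on which first order fails.

\section{Preliminaries}\label{sect:prel}
\subsection{General notation and assumptions}
From now on $d\geq2$. The Euclidean norm and the distance on $\td=\rd/\zd$ are both written with $|\cdot|$, and $\|\cdot\|$ is the supremum norm. We put $\widehat G(k)\triangleq\int_{\td}G(\theta)e^{-2\pi \mathrm{i}k\cdot\theta}d\theta$ and $\partial_\omega\triangleq\omega\cdot\nabla$. A function on $\td$ is $A$-semiconvex if its lift becomes convex after adding $A|\theta|^2/2$. The order of a sequence is
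\[
\ord(a_N)\triangleq\sup\{\beta:\ a_N=O(N^{-\beta})\}.
\]

Let $H(x,p)\triangleq\max_v[pv-L(x,v)]$. The following conditions are in force throughout.
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} $L\in C^\infty(\td\times\rd)$ is superlinear in $v$, and $L_{vv}$ is positive definite.
\item\label{L2} Equation~\eqref{eq:wkam} has a solution $u\in C^\infty(\td)$.
\item\label{L3} For the field $b(x)\triangleq H_p(x,-\nabla u(x))$, there are a $C^\infty$ diffeomorphism $\Theta$ of $\td$ and a vector $\omega\in\rd$ such that $D\Theta(x)b(x)=\omega$ for all $x$.
\end{enumerate}
For a nearly integrable smooth Tonelli Lagrangian $L$, the KAM theorem~\cite{Po} gives these conditions for $L-P\cdot v$, where $P$ ranges over a set of positive measure. Also, every triple $(u,\Theta,\omega)$ is realized, with $\bar H=0$, by
\begin{equation}\label{eq:model}
L(x,v)=\tfrac12|D\Theta(x)v-\omega|^2-\nabla u(x)v .
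\end{equation}
Up to a closed one-form and a constant, this is the kinetic energy of a flat metric. In particular, it is completely integrable.

The vector $\omega$ is nonresonant if $k\cdot\omega\neq0$ for all $k\in\zd\setminus\{0\}$. We write $\omega\in\DC(\tau)$ if $|k\cdot\omega|\geq\gamma|k|^{-\tau}$ for some $\gamma>0$ and all these $k$. The exact Diophantine exponent $\tau(\omega)$ is the infimum of such $\tau$, and $\omega$ is Diophantine if $\tau(\omega)<\infty$. One always has $\tau(\omega)\geq d-1$, with equality for almost every $\omega$.

Set $\Phi\triangleq\Theta^{-1}$ and $\rho\triangleq|\det D\Theta|$, so that $\operatorname{div}(\rho b)=0$. The function
\[
\ell(x,v)\triangleq L(x,v)+\nabla u(x)v+\bar H
\]
is nonnegative and vanishes exactly when $v=b(x)$. Hence the image $\mu$ of the Lebesgue measure under $\theta\mapsto(\Phi(\theta),b(\Phi(\theta)))$ is a Mather measure. It is the only one if $\omega$ is nonresonant. We put
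\begin{equation}\label{eq:f}
f\triangleq\frac12\sum_{i=1}^d|b_i|\,u_{x_ix_i},\qquad \kappa\triangleq\int_{\td}f\rho\,dx,\qquad F\triangleq f\circ\Phi-\kappa .
\end{equation}
The function $F$ has zero mean and is a difference of two semiconvex functions. Indeed, $|g|=\max(g,-g)$ is semiconvex for smooth $g$, and $a|g|=|(a+\|a\|)g|-\|a\|\,|g|$ for smooth $a$.

\subsection{Weak KAM equation on the lattice}
We use the following results of~\cite[Sections 6--8]{Av}. Equation~\eqref{eq:lattice} has a solution, and the number $\HN$ is unique. The numbers $\HN$, the Lipschitz constants of the solutions, and the minimizers in~\eqref{eq:lattice} are bounded uniformly in $N$. These minimizers are called optimal controls.

A probability on $\Lambda_N\times\rd$ with finite first moment is holonomic if the integral of $Q^N(v)\phi(x)$ vanishes for each $\phi:\Lambda_N\to\mathbb R$. The minimum of the integral of $L$ over holonomic probabilities is attained and equals $-\HN$. The minimizers are the lattice Mather measures. For any of them, the nonnegative function $Q^N(v)\varphi_N+L+\HN$ has zero integral. Thus such a measure is concentrated on pairs $(x,v)$ with $v$ optimal at $x$.

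For each $N$, choose any solution $\varphi_N$ and any lattice Mather measure $\mu_N$. We study the errors
\[
\delta_N\triangleq\max_{\Lambda_N}(\varphi_N-u)-\min_{\Lambda_N}(\varphi_N-u),\qquad
\Gamma_N\triangleq\HN-\bar H+\kappa h,\qquad
\mathcal W_N\triangleq W_1(\mu_N,\mu).
\]
Positive constants $C,c$, and those implicit in $O(\cdot)$, may depend on $L,u,\Theta,\omega,\tau$ and on fixed cutoff functions. They never depend on $N$ or on the choice of $\varphi_N$ and $\mu_N$.

Fix $R\geq1$ that bounds $b$, all optimal controls $v^*$, and all vectors $D\Theta(x)^{-1}(D\Theta(y)v^*-e)$ with $x,y\in\td$ and $|e|\leq1$. By~\ref{L1}, there is $c_1>0$ such that
\begin{equation}\label{eq:quad}
2c_1|v-b(x)|^2\leq\ell(x,v)\leq C|v-b(x)|^2,\qquad |v|\leq R .
\end{equation}
Denote by $D_i$ and $D_i^2$ the central first and second difference quotients of step $h$ in the direction $e_i$. Then
\begin{equation}\label{eq:central}
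Q^N(v)=\sum_{i=1}^d\Big(v_iD_i+\frac h2|v_i|D_i^2\Big).
\end{equation}
Taylor's formula gives, for $|v|\leq R$,
\begin{equation}\label{eq:cons}
Q^N(v)u(x)+L(x,v)+\bar H=\ell(x,v)+hf(x)+O\big(h|v-b(x)|+h^2\big).
\end{equation}

\subsection{Distance between the linear flow and the Markov chain}
The next lemma is a version of the distance estimate of~\cite[Section 3]{Av} in the coordinates $\Theta$.

\begin{lemma}\label{lm:drift}
Let $\pi:\Lambda_N\to\rd$ satisfy $|\pi|\leq R$, and let $X$ be a Markov chain with generator $Q^N(\pi(x))$. Then, for $t\geq0$,
\[
\mathbb E\big|\Theta(X_t)-\Theta(X_0)-t\omega\big|\leq C\sqrt{ht}+C\,\mathbb E\int_0^t|\pi(X_s)-b(X_s)|\,ds .
\]
\end{lemma}
\begin{proof}
The distance on the torus is bounded, so we may assume that $ht\leq1$. Lift $X$ to $h\zd$ and $\Theta$ to a map of $\rd$. We have
\[
Q^N(v)\Theta(x)=\omega+D\Theta(x)(v-b(x))+O(h).
\]
The martingale part of $\Theta(X_t)$ has jumps of size $O(h)$ occurring at a rate $O(1/h)$. Its second moment is therefore at most $Cht$. Since $ht\leq\sqrt{ht}$, the lemma follows.
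\end{proof}

\section{Stability of the weak KAM equation on the lattice}\label{sect:stab}
\begin{definition}
A function $w:\Lambda_N\to\mathbb R$ and a number $a$ form an $\eps$-solution if, for all $x\in\Lambda_N$ and $|v|\leq R$,
\[
\big|Q^N(v)w(x)+L(x,v)+a-\ell(x,v)\big|\leq c_1|v-b(x)|^2+\eps .
\]
\end{definition}

\begin{proposition}\label{prop:stab}
There are constants $\eps_0>0$, $M\geq1$ and $C$ with the following property. Let $(w,a)$ be an $\eps$-solution with $h^2\leq\eps\leq\eps_0$, and put $\psi\triangleq\varphi_N-w-\min_{\Lambda_N}(\varphi_N-w)$. Then
\begin{enumerate}[label=(\roman*)]
\item $|\HN-a|\leq\eps$, and $Q^N(b(x))\psi(x)\geq-2\eps$ on $\Lambda_N$;
\item $\int|v-b(x)|^2d\mu_N\leq C\eps$;
\item $\psi(x)\leq M\psi(y)+C\sqrt\eps\,|\Theta(x)-\Theta(y)|+Ch$ for all $x,y\in\Lambda_N$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\tilde\ell\triangleq Q^N(v)w+L+a$. Equation~\eqref{eq:lattice} reads
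\[
\min_{|v|\leq R}\big[Q^N(v)\psi+\tilde\ell\,\big]=a-\HN ,
\]
and~\eqref{eq:quad} gives $c_1|v-b|^2-\eps\leq\tilde\ell\leq C|v-b|^2+\eps$. At a minimum point of $\psi$, this yields $a-\HN\geq-\eps$. At a maximum point, the choice $v=b$ yields $a-\HN\leq\eps$. Consequently,
\begin{align}
Q^N(v)\psi(x)&\geq-C|v-b(x)|^2-2\eps&&\text{if }|v|\leq R,\label{eq:sub}\\
Q^N(v^*)\psi(y)&\leq-c_1|v^*-b(y)|^2+2\eps&&\text{if $v^*$ is optimal at $y$}.\label{eq:super}
\end{align}
This proves (i). Integrating~\eqref{eq:super} against $\mu_N$ proves (ii). Taking $v=\pm e_i$ in~\eqref{eq:sub}, we also see that $\Lip\psi\leq C$.

To prove (iii), put $Z(x,y)\triangleq|\Theta(x)-\Theta(y)|$. Let $(x,y)$ maximize
\[
\Psi(x,y)\triangleq\psi(x)-M\psi(y)-\lambda Z(x,y)
\]
over $\Lambda_N\times\Lambda_N$, where $M\geq1$ and $\lambda>0$ will be chosen below. If $x=y$, then $\max\Psi\leq0$. Suppose that $x\neq y$. Let $z\in\rd$ be a shortest representative of $\Theta(x)-\Theta(y)$, and let $e\triangleq z/|z|$. Take a control $v^*$ optimal at $y$, a number $s\in(0,1]$, and
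\[
v\triangleq D\Theta(x)^{-1}\big(D\Theta(y)v^*-se\big).
\]
Then $|v|\leq R$ and, by~\ref{L3},
\begin{equation}\label{eq:vv}
|v-v^*|\leq C(|z|+s),\qquad |v-b(x)|\leq C\big(|v^*-b(y)|+s\big).
\end{equation}

We define a jump generator $\mathcal G$ at the point $(x,y)$. For each direction $\pm e_i$, let $\alpha=v_i^\pm$ and $\beta=(v_i^*)^\pm$. Both points make the step $\pm he_i$ at the rate $\min(\alpha,\beta)/h$. The point $x$ makes it alone at the rate $(\alpha-\beta)^+/h$, and $y$ makes it alone at the rate $(\beta-\alpha)^+/h$. At a maximum point $\mathcal G\Psi\leq0$, that is,
\begin{equation}\label{eq:max}
Q^N(v)\psi(x)-MQ^N(v^*)\psi(y)\leq\lambda\,\mathcal GZ(x,y).
\end{equation}

Let $\zeta$ denote the increment of the lifted difference $\Theta(x)-\Theta(y)$ in one jump. The sum of these increments, weighted by their rates, is
\[
D\Theta(x)v-D\Theta(y)v^*+O(h)=-se+O(h).
\]
Joint jumps have $|\zeta|\leq Ch|z|$ and total rate at most $C/h$. Single jumps have $|\zeta|\leq Ch$ and, by~\eqref{eq:vv}, total rate at most $C(|z|+s)/h$. Thus the weighted sum of $|\zeta|^2$ is at most $Ch(|z|+s)$. After a jump, $Z$ does not exceed
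\[
|z+\zeta|\leq|z|+e\cdot\zeta+\frac{|\zeta|^2}{2|z|}.
\]
Therefore, with $C'$ independent of $s$, $M$ and $\lambda$,
\[
\mathcal GZ(x,y)\leq-s+C'h+C'hs/|z| .
\]

Choose $s\triangleq4C'\sqrt\eps$ and $\eps_0\triangleq(4C')^{-2}$. If $|z|\geq4C'h$, the right-hand side of~\eqref{eq:max} is at most $-\lambda s/2$. On the other hand, \eqref{eq:sub}--\eqref{eq:vv} show that its left-hand side is at least
\[
(Mc_1-C)|v^*-b(y)|^2-Cs^2-2(M+1)\eps .
\]
Fix $M$ so that the first term is nonnegative. If $\lambda$ is a sufficiently large multiple of $\sqrt\eps$, the two bounds are incompatible. Hence $|z|<4C'h$. Since $\psi\geq0$, we obtain $\max\Psi\leq\psi(x)-\psi(y)\leq Ch$, which is (iii).
\end{proof}

\section{Averaging along the linear flow}\label{sect:aver}
In this section $\omega\in\DC(\tau)$. We call $q\in C^\infty(\mathbb R;\mathbb C)$ a symbol if it vanishes outside $[-1,1]$ and $q(-\xi)=\overline{q(\xi)}$. In this case $q(\xi)=\int\eta_q(s)e^{2\pi\mathrm is\xi}ds$ for a real Schwartz function $\eta_q$. The operator
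\[
A_t[q]J(\theta)\triangleq\int_{\mathbb R}\eta_q(s)J(\theta+ts\omega)\,ds
\]
multiplies $\widehat J(k)$ by $q(t\,k\cdot\omega)$.

\begin{proposition}\label{prop:aver}
Let $q$ be a symbol and let $t\geq1$. The function $F$ from~\eqref{eq:f} satisfies
\[
\|A_t[q]F\|\leq Ct^{-2/\tau},\qquad \Lip\big(A_t[q]F\big)\leq Ct^{-1/\tau}.
\]
Moreover, $\|A_t[q]J\|\leq Ct^{-1/\tau}\Lip J$ for every Lipschitz function $J$ with zero mean.
\end{proposition}

The proof uses a one-sided variant of Bohr's inequality for functions with a spectral gap.

\begin{lemma}\label{lm:gap}
Let $G\in C(\td)$ and $r>0$ be such that $\widehat G(k)=0$ whenever $|k|<1/r$. Then $\|G\|\leq Cr\Lip G$. If $G$ is $A$-semiconvex, then $\|G\|\leq CAr^2$ and $\Lip G\leq CAr$. Here $C$ depends only on $d$.
\end{lemma}
\begin{proof}
Fix an even Schwartz probability density $\zeta$ on $\rd$ whose Fourier transform is supported in the open unit ball. Comparing Fourier coefficients, we get
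\[
\int_{\rd}G(\theta+sy)\zeta(y)\,dy=0\qquad\text{for all }\theta\in\td,\ |s|\geq r .
\]
The first claim follows by taking $s=r$. If $G$ is $A$-semiconvex, then
\begin{align*}
2G(\theta)&\leq G(\theta+ry)+G(\theta-ry)+Ar^2|y|^2,\\
2G(\theta+ry)&\leq G(\theta)+G(\theta+2ry)+Ar^2|y|^2 .
\end{align*}
Integration against $\zeta$ gives $G\leq CAr^2$ and $G\geq-CAr^2$ respectively. Finally, at a point of differentiability and for $|e|=1$,
\[
r\nabla G(\theta)e\leq G(\theta+re)-G(\theta)+Ar^2/2\leq CAr^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aver}]
If $k\neq0$ and $|k\cdot\omega|\leq1/t$, then $|k|\geq1/r$, where $r\triangleq(\gamma t)^{-1/\tau}$. The claim about $J$ thus follows from Lemma~\ref{lm:gap}.

Next, consider the sum of two shifted Fej\'er kernels
\[
\eta_0(s)\triangleq\frac{\sin^2\pi s}{s^2}+\frac{\cos^2\pi s}{(s-1/2)^2}\geq\frac c{1+s^2}.
\]
It is integrable, and its Fourier transform vanishes outside $[-1,1]$. For large $C$, the identity $\eta_q=(\eta_q+C\eta_0)-C\eta_0$ writes $\eta_q$ as a difference of nonnegative kernels with these two properties. Also, $F$ is a difference of semiconvex functions with zero mean. Averaging translates against a nonnegative kernel preserves semiconvexity. Therefore $A_t[q]F$ is a signed sum of four $C$-semiconvex functions whose Fourier coefficients vanish for $|k|<1/r$. Lemma~\ref{lm:gap} applies to each of them.
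\end{proof}

Fix a real even symbol $p$ equal to $1$ near the origin, and put
\[
P_tJ(\theta)\triangleq-\int_{\mathbb R}\eta_p(s)\int_0^{ts}J(\theta+s'\omega)\,ds'\,ds .
\]
This is a convolution with a measure of total variation at most $Ct$. Since $\int\eta_p=1$,
\begin{equation}\label{eq:P}
\partial_\omega P_tJ=J-A_t[p]J .
\end{equation}

We also need the filling time estimate of~\cite{BGW}, which has a short proof in this notation.

\begin{lemma}\label{lm:fill}
For all $\theta,\theta_0\in\td$ and $T\geq1$, there is $t\in[0,CT]$ such that $|\theta+t\omega-\theta_0|\leq CT^{-1/\tau}$.
\end{lemma}
\begin{proof}
Let $r\triangleq T^{-1/\tau}$ and $J(\theta)\triangleq\min_{s\in\mathbb R}(|\theta+s\omega-\theta_0|+r|s|/T)$. This function is $1$-Lipschitz and satisfies $|J(\theta+s\omega)-J(\theta)|\leq r|s|/T$. Hence $\|J-A_T[p]J\|\leq Cr$. By Proposition~\ref{prop:aver}, $A_T[p]J$ is within $Cr$ of a constant. As $J(\theta_0)=0$, we get $J\leq C''r$ for some constant $C''$. Evaluating this bound at $\theta+C''T\omega$ gives the claim with $t\in[0,2C''T]$.
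\end{proof}

\section{Approximation of solutions, effective Hamiltonians and Mather measures}\label{sect:upper}
\begin{theorem}\label{th:upper}
Assume \ref{L1}--\ref{L3}.
\begin{enumerate}[label=(\alph*)]
\item For every $\omega$, one has $\delta_N\leq CN^{-1/2}$ and $|\HN-\bar H|\leq CN^{-1}$.
\item If $\omega\in\DC(\tau)$ with $\tau>2$, then
\[
\delta_N\leq CN^{-\frac12-\frac1\tau},\qquad|\Gamma_N|\leq CN^{-1-\frac1\tau},\qquad \mathcal W_N\leq CN^{-\frac1{2\tau}} .
\]
\item One has $\delta_N\leq CN^{-1}$ if $\omega\in\DC(\tau)$ with $\tau<2$. The same bound holds if $\omega$ is Diophantine and no component of $b$ changes sign.
\end{enumerate}
\end{theorem}

We first construct a corrector. It is split into dyadic time scales $t$, and each piece is smoothed at the length $\sqrt{ht}$ over which the chain spreads in time $t$.

\begin{lemma}\label{lm:corr}
Let $\omega\in\DC(\tau)$ with $\tau>1$ and $\tau\neq2$, and put $\bar\tau\triangleq\max(\tau,2)$. Let $T\in[1,N]$ be a power of two. There are functions $\chi$ and $G$ on $\td$ such that
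\[
\|\chi\|\leq CT^{1-2/\bar\tau},\qquad\|G\|\leq CT^{-2/\tau},\qquad\Lip G\leq CT^{-1/\tau},\qquad\int G\,d\mu=0,
\]
and $w\triangleq u+h\chi$ satisfies, for $x\in\Lambda_N$ and $|v|\leq R$,
\begin{equation}\label{eq:corr}
\big|Q^N(v)w+L+\bar H-\kappa h-\ell-hG\big|\leq c_1|v-b|^2+C\big(h^2T^{2-2/\tau}+h^{3/2}T^{1/2-1/\bar\tau}\big).
\end{equation}
The constants do not depend on $T$.
\end{lemma}
\begin{proof}
The function $q(\xi)\triangleq(p(\xi)-p(2\xi))/(2\pi\mathrm i\xi)$ is a symbol. Put
\[
\chi_{1/2}\triangleq P_1F,\qquad\chi_t\triangleq tA_t[q]F\quad\text{for }t=1,2,4,\ldots
\]
For $t\geq1$ we have $\partial_\omega\chi_t=A_t[p]F-A_{2t}[p]F$. Together with~\eqref{eq:P}, this gives
\[
F=\sum_t\partial_\omega\chi_t+A_T[p]F .
\]
In this proof, sums run over the powers of two in $[1/2,T/2]$. We have
\[
\|\chi_t\|\leq Ct^{1-2/\tau},\qquad\Lip\chi_t\leq Ct^{1-1/\tau},\qquad\Lip(\partial_\omega\chi_t)\leq Ct^{-1/\tau}.
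\]
For $t\geq1$ these bounds come from Proposition~\ref{prop:aver}. For $t=1/2$ they hold because $F$ is Lipschitz.

Let $\tilde\chi_t$ be the convolution of $\chi_t$ with a standard mollifier of radius $\sqrt{ht}\leq1$. Then
\[
\|\partial_\omega\tilde\chi_t-\partial_\omega\chi_t\|+h\|D^2(\tilde\chi_t\circ\Theta)\|\leq C\sqrt h\,t^{1/2-1/\tau}.
\]
Define $\chi\triangleq-\sum_t\tilde\chi_t\circ\Theta$ and $G\triangleq(A_T[p]F)\circ\Theta$. The properties of $G$ follow from Proposition~\ref{prop:aver} and $\widehat F(0)=0$. Summing geometric progressions, we obtain the bound on $\|\chi\|$, the bound $\|\nabla\chi\|\leq CT^{1-1/\tau}$, and
\[
\|\nabla\chi\,b+f-\kappa-G\|+h\|D^2\chi\|\leq C\sqrt h\,T^{1/2-1/\bar\tau}.
\]

Now $Q^N(v)\chi=\nabla\chi\,b+O(\|\nabla\chi\|\,|v-b|+h\|D^2\chi\|)$. By~\eqref{eq:cons}, the left-hand side of~\eqref{eq:corr} is therefore at most
\[
ChT^{1-1/\tau}|v-b|+Ch^{3/2}T^{1/2-1/\bar\tau}.
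\]
Young's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
All three errors are bounded, so it suffices to consider large $N$.

By~\eqref{eq:cons}, the pair $(u,\bar H)$ is a $Ch$-solution. Part (a) follows from Proposition~\ref{prop:stab}(i),(iii), with $y$ a minimum point of $\psi$.

If no component of $b$ changes sign, then $F$ is smooth. For Diophantine $\omega$, the equation $\partial_\omega\xi=-F$ then has a smooth solution given by its Fourier series. The pair $(u+h\,\xi\circ\Theta,\bar H-\kappa h)$ is a $Ch^2$-solution, and Proposition~\ref{prop:stab}(iii) gives $\delta_N\leq Ch$. This is the second claim of (c).

In the remaining cases we may assume that $\tau>1$. Apply Lemma~\ref{lm:corr} with $T\leq\sqrt N<2T$, and put $r\triangleq T^{-1/\tau}$. The pair $(w,\bar H-\kappa h)$ is an $\eps$-solution with
\[
\eps=Ch^{1+1/\bar\tau}.
\]
Indeed, $hT^{-2/\tau}$ and $h^2T^{2-2/\tau}$ are $O(h^{1+1/\tau})$. The last term in~\eqref{eq:corr} is $O(h^{5/4+1/(2\bar\tau)})$, and $\bar\tau\geq2$. Proposition~\ref{prop:stab}(i) now gives $|\Gamma_N|\leq\eps$.

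Next we estimate $\delta_N$. Let $\psi$ be as in Proposition~\ref{prop:stab}, let $\psi(y)=0$, and fix $x\in\Lambda_N$. Lemma~\ref{lm:fill} provides $t\in[0,CT]$ with $|\Theta(x)+t\omega-\Theta(y)|\leq Cr$. Run the chain $X$ from $x$ with the feedback $b$. Dynkin's formula, Proposition~\ref{prop:stab}(i),(iii) and Lemma~\ref{lm:drift} yield
\[
\psi(x)\leq2\eps t+\mathbb E\psi(X_t)\leq C\Big(\eps T+\sqrt\eps\,\big(r+\sqrt{hT}\big)+h\Big)\leq C\big(\eps T+\sqrt\eps\,r+h\big).
\]
The right-hand side and $h\|\chi\|$ are both $O(h^{1/2+1/\bar\tau})$. This proves the bound on $\delta_N$ in (b) and the first claim of (c).

It remains to estimate $\mathcal W_N$ for $\tau>2$. Let $\phi$ be a $1$-Lipschitz function on $\td\times\rd$ with $\int\phi\,d\mu=0$. The function $J(\theta)\triangleq\phi(\Phi(\theta),b(\Phi(\theta)))$ has zero mean, and $\Lip J\leq C$. By Proposition~\ref{prop:stab}(ii),
\[
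\int\phi\,d\mu_N=\int J\circ\Theta\,d\mu_N+O(\sqrt\eps).
\]
Let $\tilde J$ be the mollification of $J$ of radius $r$, and put $\xi\triangleq(P_T\tilde J)\circ\Theta$. Then $\|\nabla\xi\|\leq CT$ and $\|D^2\xi\|\leq CT/r$. Identity~\eqref{eq:P} and Proposition~\ref{prop:aver} give $\nabla\xi\,b=J\circ\Theta+O(r)$. Since $\mu_N$ is holonomic,
\[
0=\int Q^N(v)\xi\,d\mu_N=\int J\circ\Theta\,d\mu_N+O\big(r+T\sqrt\eps+hT/r\big).
\]
For $\tau>2$, each error term is $O(h^{1/(2\tau)})$. Taking the supremum over $\phi$ completes the proof.
\end{proof}

\section{Optimality of the rates}\label{sect:sharp}
\begin{theorem}\label{th:sharp}
Let $d\geq2$, and let $\omega\in\rd$ satisfy $\tau_*\triangleq\tau(\omega)\in(2,\infty)$. There is a $C^\infty$ Lagrangian of the form~\eqref{eq:model} with frequency $\omega$ such that, for any choice of $\varphi_N$ and $\mu_N$,
\[
\ord(\delta_N)=\frac12+\frac1{\tau_*},\qquad\ord(\Gamma_N)=1+\frac1{\tau_*},\qquad\ord(\mathcal W_N)=\frac1{2\tau_*}.
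\]
\end{theorem}

\begin{corollary}\label{cor:order}
Let $\omega$ be Diophantine. The least value of $\ord(\delta_N)$ over the Lagrangians satisfying \ref{L1}--\ref{L3} with frequency $\omega$ is $\min\{1,\frac12+\frac1{\tau(\omega)}\}$. For almost every $\omega$, it equals $\min\{1,\frac12+\frac1{d-1}\}$.
\end{corollary}

Two lemmas precede the proofs. The first one shows that a large Fourier coefficient of $F$ at a small divisor forces a large error. We write $\langle\cdot\rangle$ for the average over $\Lambda_N$, and set $\psi_N\triangleq\varphi_N-u-\min_{\Lambda_N}(\varphi_N-u)$. Thus $0\leq\psi_N\leq\delta_N$.

\begin{lemma}\label{lm:weak}
For every smooth $\phi\geq0$ on $\td$,
\begin{equation}\label{eq:weak}
\big\langle\psi_N\,\rho\,(\partial_\omega\phi)\circ\Theta\big\rangle\leq h\int_{\td}F\phi\,d\theta+C\big(\Gamma_N^+\|\phi\|+h^2\|\phi\|_{C^1}+h\delta_N\|\phi\|_{C^2}\big).
\end{equation}
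Consequently, for every $k\in\zd\setminus\{0\}$,
\begin{equation}\label{eq:fourier}
h|\widehat F(k)|\leq C\Big(\delta_N\big(|k\cdot\omega|+h|k|^2\big)+\Gamma_N^++h^2|k|\Big).
\end{equation}
\end{lemma}
\begin{proof}
Using the control $v=b(x)$ in~\eqref{eq:lattice} and~\eqref{eq:cons}, we get
\[
-Q^N(b)\psi_N\leq h(f-\kappa)+\Gamma_N+Ch^2 .
\]
Multiply by $g\triangleq\rho\cdot(\phi\circ\Theta)\geq0$ and average. On the right, the Riemann sum $\langle(f-\kappa)g\rangle$ equals $\int F\phi\,d\theta+O(h\|\phi\|_{C^1})$. On the left, \eqref{eq:central} and summation by parts give
\[
-\langle g\,Q^N(b)\psi_N\rangle=\sum_{i=1}^d\langle\psi_ND_i(b_ig)\rangle-\frac h2\sum_{i=1}^d\big\langle\psi_ND_i^2|b_ig|\big\rangle .
\]
Since $\operatorname{div}(\rho b)=0$, we have $\sum_iD_i(b_ig)=\rho\,(\partial_\omega\phi)\circ\Theta+O(h\|\phi\|_{C^2})$. By semiconvexity, $D_i^2|b_ig|\geq-C\|\phi\|_{C^2}$. This second difference has zero average, so the average of its absolute value is at most $2C\|\phi\|_{C^2}$. Inequality~\eqref{eq:weak} follows.

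To obtain~\eqref{eq:fourier}, take $\phi=1+\cos(2\pi k\cdot\theta+\alpha)$ and choose the phase $\alpha$ so that $\int F\phi\,d\theta=-|\widehat F(k)|$.
\end{proof}

The second lemma places flat pieces of the zero set of $b_1$ almost perpendicular to prescribed integer vectors.

\begin{lemma}\label{lm:example}
Let $\omega\neq0$, and let $k_j\in\zd$ satisfy $|k_j|\to\infty$ and $k_j\cdot\omega\to0$. There are smooth $u$ and $\Theta$ such that, for the Lagrangian~\eqref{eq:model},
\[
|\widehat F(k_j)|\geq\frac1{|k_j|^2\log|k_j|}\qquad\text{for infinitely many }j .
\]
\end{lemma}
\begin{proof}
Choose a skew-symmetric matrix $B$ such that the first component of $e^B\omega$ is zero. Let $\zeta$ be a smooth function equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. The formula $\Phi_0(\theta)\triangleq e^{\zeta(|\theta|)B}\theta$ on $[-1/2,1/2)^d$ defines a diffeomorphism of $\td$. It preserves the ball $U\triangleq\{|\theta|<1/8\}$, and the first component of $\partial_\omega\Phi_0$ vanishes on $U$. Fix $u\in C^\infty(\td)$ equal to $x_1^2$ on $U$.

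Take disjoint balls $U_n$, $n\geq1$, with centers $\theta_n$, inside a compact subset of $U$. On $U_n$ write $\theta-\theta_n=s\omega/|\omega|+y$ with $y\perp\omega$. For a unit vector $\nu\perp\omega$, put
\[
\phi_{n,\nu}(\theta)\triangleq\alpha_n(s)\beta_n(y)\,\nu\cdot y .
\]
Here $\alpha_n\not\equiv0$ and $\beta_n\geq0$ are smooth, $\beta_n$ is radial, $\beta_n(0)>0$, and the product is supported in $U_n$. Given a small $\eps>0$, we scale $\alpha_n$ so that $\|\phi_{n,\nu}\|_{C^n}\leq\eps2^{-n}$ for all $\nu$.

Let $k^\perp\neq0$ be the projection of $k\in\zd$ on $\omega^\perp$, and take $\nu=k^\perp/|k^\perp|$. The $k$-th Fourier coefficient of $|\partial_\omega\phi_{n,\nu}|$ has modulus
\[
|\omega|\,\Big|\int_{\mathbb R}|\alpha_n'(s)|e^{-2\pi\mathrm is\,k\cdot\omega/|\omega|}ds\Big|\,\Big|\int_{\mathbb R}|t|\,\bar\beta_n(t)e^{-2\pi\mathrm i|k^\perp|t}dt\Big| .
\]
Here $\bar\beta_n(t)$ is the integral of $\beta_n$ over $\{y\perp\omega:\nu\cdot y=t\}$; for $d=2$ it is the value $\beta_n(t\nu)$. The function $\bar\beta_n$ is smooth, compactly supported and independent of $\nu$, and $\bar\beta_n(0)>0$.

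Fix $n$ and let $k=k_j$ with $j\to\infty$. The first integral tends to $\int|\alpha_n'|>0$. Two integrations by parts show that the second one equals $-(2\bar\beta_n(0)+o(1))(2\pi|k^\perp|)^{-2}$. Hence we can choose an increasing sequence $j(n)$ such that, for $k=k_{j(n)}$, the modulus above is at least $2|k|^{-2}/\log|k|$. Denote the corresponding function $\phi_{n,\nu}$ by $\phi_n$.

For $\varsigma\in\{0,1\}^{\mathbb N}$, put
\[
\Phi\triangleq\Phi_0+e_1\sum_{n\geq1}\varsigma_n\phi_n .
\]
If $\eps$ is small, this is a $C^\infty$ diffeomorphism, and we let $\Theta\triangleq\Phi^{-1}$. The map $\Phi$ agrees with $\Phi_0$ near the complement of $U$, so $\Phi(U)=U$. Recall that $b\circ\Phi=\partial_\omega\Phi$. Outside $U$, the function $f\circ\Phi$ does not depend on $\varsigma$. On $U$, the choice of $u$ gives
\[
f\circ\Phi=|b_1\circ\Phi|=\sum_{n\geq1}\varsigma_n|\partial_\omega\phi_n| .
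\]
Thus flipping $\varsigma_n$ changes $\widehat F(k_{j(n)})$ by at least twice the required bound. If the $\varsigma_n$ are independent fair coins, the bound for $j=j(n)$ therefore holds with probability at least $1/2$. By Fatou's lemma, with probability at least $1/2$ it holds for infinitely many $n$. Any such $\varsigma$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
By the definition of $\tau_*$, there are vectors $k_j$ with $K_j\triangleq|k_j|\to\infty$ and $|k_j\cdot\omega|\leq K_j^{-\tau_*+o(1)}$. Apply Lemma~\ref{lm:example} and pass to a subsequence on which $|\widehat F(k_j)|\geq K_j^{-2-o(1)}$. Put $\alpha\triangleq\ord(\delta_N)$ and $\beta\triangleq\ord(\Gamma_N^+)$. Theorem~\ref{th:upper}(b), used for all $\tau>\tau_*$, gives
\begin{equation}\label{eq:known}
\alpha\geq\frac12+\frac1{\tau_*},\qquad\beta\geq\ord(\Gamma_N)\geq1+\frac1{\tau_*},\qquad\ord(\mathcal W_N)\geq\frac1{2\tau_*}.
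\end{equation}

Let $s>1+\tau_*/2$. Since $\tau_*>2$, this range contains a neighborhood of $\tau_*$. Use~\eqref{eq:fourier} with $k=k_j$ and $N=\lceil K_j^{2s}\rceil$. The left-hand side is at least $K_j^{-2s-2-o(1)}$, so the term $h^2K_j$ is negligible. Also $hK_j^2\leq K_j^{-\tau_*}$. Comparing powers of $K_j$, we find that
\begin{equation}\label{eq:min}
2s+2\geq\min\{2s\alpha+\tau_*,\ 2s\beta\}.
\end{equation}

If $s>\tau_*$, then $2s\beta>2s+2$ by~\eqref{eq:known}. Hence $2s\alpha+\tau_*\leq2s+2$. Letting $s\downarrow\tau_*$ gives $\alpha=\frac12+\frac1{\tau_*}$.

If $s<\tau_*$, then
\[
2s\alpha+\tau_*=2s+2+(\tau_*-s)(1-2/\tau_*)>2s+2 ,
\]
and~\eqref{eq:min} yields $\beta\leq1+1/s$. Letting $s\uparrow\tau_*$ gives $\beta=\ord(\Gamma_N)=1+\frac1{\tau_*}$.

For the Mather measures, integrate the lower bound in~\eqref{eq:corr} against $\mu_N$. We have $\int(Q^N(v)w+L)\,d\mu_N=-\HN$ and $\ell\geq c_1|v-b|^2$, while $|\int G\,d\mu_N|\leq\mathcal W_N\Lip G$. Thus, for $\tau>\tau_*$ and each power of two $T\in[1,N]$,
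\[
\Gamma_N\leq C\big(hT^{-1/\tau}\mathcal W_N+h^2T^{2-2/\tau}+h^{3/2}T^{1/2-1/\tau}\big).
\]
Take $T$ comparable to $N^a$ with $0<a<1/2$, and then let $\tau\downarrow\tau_*$. We obtain
\[
1+\frac1{\tau_*}=\beta\geq\min\Big\{1+\frac a{\tau_*}+\ord(\mathcal W_N),\ \ 2-a\Big(2-\frac2{\tau_*}\Big),\ \ \frac32-a\Big(\frac12-\frac1{\tau_*}\Big)\Big\}.
\]
The last two entries exceed $1+1/\tau_*$, because $a<1/2$ and $\tau_*>2$. Therefore $\ord(\mathcal W_N)\leq(1-a)/\tau_*$. It remains to let $a\uparrow1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
For $\tau(\omega)>2$, combine Theorems~\ref{th:upper}(b) and~\ref{th:sharp}. For $\tau(\omega)\leq2$, Theorem~\ref{th:upper}(b) with $\tau\downarrow2$ gives $\ord(\delta_N)\geq1$ and $\Gamma_N=o(h)$. Take~\eqref{eq:model} with $\Theta$ the identity and $u=\cos2\pi x_1$. Then $\widehat F(e_1)\neq0$, and~\eqref{eq:fourier} gives $\delta_N\geq ch$ for large $N$.
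\end{proof}

\section{Failure of first order accuracy on an open set of tori}\label{sect:open}
In Lemma~\ref{lm:example}, the zero set of $b_1$ is very degenerate. We now turn to a nondegenerate situation. For fixed $\omega$, the field $b=(D\Theta)^{-1}\omega$ is determined by $\Theta$. Consider the following condition on $\Theta$.
\begin{enumerate}[label=(S)]
\item\label{S} The components $b_2,\ldots,b_d$ have no zeros. Zero is a regular value of $g\triangleq b_1\circ\Phi$, and $\{g=0\}$ is the boundary $S$ of a compact convex body $\Omega\subset(-1/2,1/2)^d$. The Gaussian curvature $\mathcal K$ of $S$ is positive.
\end{enumerate}
This condition is open in the $C^\infty$ topology. For nonresonant $\omega$, it is satisfied by the inverse of the real analytic diffeomorphism
\[
\Phi(\theta)=\theta-\lambda\omega_1e_1\sum_{i=1}^d\frac{\sin2\pi\theta_i}{2\pi\omega_i},\qquad\frac1d<\lambda<\frac1{d-1}.
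\]
Indeed, $b_i=\omega_i$ for $i\geq2$ and $g=\omega_1(1-\lambda\sum_i\cos2\pi\theta_i)$. The set $\{\sum_i\cos2\pi\theta_i\geq1/\lambda\}$ lies in the cube $(-1/4,1/4)^d$, where this sum has a negative definite Hessian.

\begin{theorem}\label{th:open}
Let $d\geq5$ and let $\omega$ be nonresonant. The set of smooth pairs $(u,\Theta)$ satisfying~\ref{S} has a $C^\infty$-open and dense subset $\mathcal U$ with the following property. If a Lagrangian satisfies \ref{L1}--\ref{L3} with frequency $\omega$ and $(u,\Theta)\in\mathcal U$, then
\[
\lim_{N\to\infty}N\delta_N=\infty .
\]
If, moreover, $d\geq6$, then $\delta_N\geq cN^{-\frac{4d+4}{5d-1}}$ for infinitely many $N$.
\end{theorem}

Being open and nonempty, $\mathcal U$ contains real analytic pairs. For them the Lagrangian~\eqref{eq:model} is real analytic.

The proof needs a bound on $\Gamma_N$ that is valid for every frequency.

\begin{lemma}\label{lm:gain}
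For every $T\geq1$, one has $\Gamma_N\leq\delta_N/T+C\big(h^2T^2+h^{3/2}T^{1/2}\big)$.
\end{lemma}
\begin{proof}
Let $\pi(x)$ be an optimal control at $x$. By~\eqref{eq:lattice}, \eqref{eq:quad}, \eqref{eq:cons} and Young's inequality,
\begin{equation}\label{eq:gain}
\Gamma_N\leq-Q^N(\pi)\psi_N-c_1|\pi-b|^2-h\,F\circ\Theta+Ch^2 .
\end{equation}
Let $\vartheta$ be uniformly distributed on $\td$. Run the chain $X$ with the feedback $\pi$ from a lattice point nearest to $\Phi(\vartheta)$, and put
\[
Y\triangleq\Big(\frac1T\,\mathbb E\int_0^T|\pi(X_t)-b(X_t)|^2dt\Big)^{1/2}.
\]
The function $F$ is Lipschitz, and $\mathbb EF(\vartheta+t\omega)=0$. Hence Lemma~\ref{lm:drift} gives $|\mathbb EF(\Theta(X_t))|\leq C(\sqrt{hT}+TY)$ for $t\leq T$. Evaluate~\eqref{eq:gain} at $X_t$, take expectations and average over $[0,T]$. By Dynkin's formula,
\[
\Gamma_N\leq\delta_N/T-c_1Y^2+Ch\big(\sqrt{hT}+TY\big)+Ch^2 .
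\]
Maximizing over $Y$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:open}]
Dirichlet's theorem provides vectors $k_j\in\zd$ with $K_j\triangleq|k_j|\to\infty$ and $|k_j\cdot\omega|\leq CK_j^{1-d}$. We may assume that $k_j/K_j$ converges to a unit vector $\nu_*$. For a unit vector $\nu$, let $\theta(\nu)$ be the point of $S$ with outer normal $\nu$, and put
\[
\mathcal A(\nu)\triangleq\big(|u_{x_1x_1}\circ\Phi|\,|\nabla g|\,\mathcal K^{-1/2}\big)(\theta(\nu)).
\]
Define $\mathcal U$ by the condition $\mathcal A(\nu_*)\neq\mathcal A(-\nu_*)$. This condition is open. It is also dense, since $u$ can be perturbed near only one of the two points involved.

We first bound $\widehat F(k_j)$ from below. For smooth $a$, the method of stationary phase~\cite[Theorem 7.7.14]{Ho} gives
\[
\int_Sa\,e^{-2\pi\mathrm ik\cdot\theta}dS=|k|^{-\frac{d-1}2}\sum_\pm z_\pm(k)\,(a\mathcal K^{-1/2})\big(\theta(\pm k/|k|)\big)+O\big(|k|^{-\frac{d+1}2}\big),
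\]
where $|z_\pm(k)|=1$. Repeated use of the divergence theorem then gives $\int_\Omega a\,e^{-2\pi\mathrm ik\cdot\theta}d\theta=O(|k|^{-(d+1)/2})$.

By~\ref{S}, $F$ differs by a smooth function from $G\mathbf 1_\Omega$, where $G\triangleq(u_{x_1x_1}\circ\Phi)|g|$. The function $G$ is smooth on $\Omega$ up to the boundary and vanishes on $S$. Its outer normal derivative satisfies $|\partial_nG|=|u_{x_1x_1}\circ\Phi|\,|\nabla g|$. Green's formula reads
\[
4\pi^2|k|^2\int_\Omega Ge^{-2\pi\mathrm ik\cdot\theta}d\theta=\int_S\partial_nG\,e^{-2\pi\mathrm ik\cdot\theta}dS-\int_\Omega\Delta G\,e^{-2\pi\mathrm ik\cdot\theta}d\theta .
\]
On $\mathcal U$, the two stationary phase amplitudes have different limiting moduli along $k_j$. Therefore, for large $j$,
\begin{equation}\label{eq:curved}
|\widehat F(k_j)|\geq cK_j^{-\sigma},\qquad\sigma\triangleq\frac{d+3}2 .
\end{equation}
Note that $\sigma\leq d-1$, since $d\geq5$.

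Suppose that $N\delta_N$ is bounded along a subsequence. Lemma~\ref{lm:gain}, with $T$ fixed and arbitrarily large, shows that $\Gamma_N^+=o(h)$ along it. Extend $N\psi_N$ to $\td$ as a function constant on lattice cells. Along a further subsequence, these functions converge weakly-$*$ in $L^\infty$ to a function that we write as $\xi\circ\Theta$. Dividing~\eqref{eq:weak} by $h$ and passing to the limit, we get
\[
\int_{\td}\xi\,\partial_\omega\phi\,d\theta\leq\int_{\td}F\phi\,d\theta\qquad\text{for all smooth }\phi\geq0 .
\]
Neither side changes when a constant is added to $\phi$. Thus the inequality holds for all smooth $\phi$, and so it is an equality. By the Riemann-Lebesgue lemma,
\[
|\widehat F(k_j)|=2\pi|k_j\cdot\omega|\,|\widehat\xi(k_j)|=o\big(K_j^{1-d}\big),
\]
which contradicts~\eqref{eq:curved}. Hence $N\delta_N\to\infty$.

Finally, let $d\geq6$. Put $T\triangleq K_j^{d-1}$ and $N\triangleq\lceil AK_j^\sigma T^2\rceil$, where $A\geq1$. Then $hK_j^2\leq1/T$. Inequalities~\eqref{eq:fourier}, \eqref{eq:curved} and Lemma~\ref{lm:gain} give
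\[
cK_j^{-\sigma}\leq C\Big(\frac{\delta_N}{hT}+hT^2+\sqrt{hT}+hK_j\Big).
\]
Since $T\geq K_j^\sigma$, each of the last three terms is at most $A^{-1/2}K_j^{-\sigma}$. For a large fixed $A$ they are absorbed by the left-hand side. Thus
\[
\delta_N\geq chTK_j^{-\sigma}=cN^{-1}K_j^{(d-5)/2}.
\]
As $N$ is comparable to $K_j^{(5d-1)/2}$, this is the asserted bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ATW} M. Arnaudon, A. Thalmaier, F.-Y. Wang, Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below, \emph{Bull. Sci. Math.} 130 (2006), 223--233.
\bibitem{Av} Y. Averboukh, Continuous time Markov chain based approximation of stationary and weak KAM Hamilton-Jacobi equations, arXiv:2407.11649.
\bibitem{Bessi} U. Bessi, Aubry-Mather theory and Hamilton-Jacobi equations, \emph{Comm. Math. Phys.} 235 (2003), 495--511.
\bibitem{BGW} J. Bourgain, F. Golse, B. Wennberg, On the distribution of free path lengths for the periodic Lorentz gas, \emph{Comm. Math. Phys.} 190 (1998), 491--508.
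\bibitem{CM} F. Camilli, C. Mendico, A fully discrete variational approximation of Mather measures and sets, arXiv:2609.15281.
\bibitem{CL} M. G. Crandall, P.-L. Lions, Two approximations of solutions of Hamilton-Jacobi equations, \emph{Math. Comp.} 43 (1984), 1--19.
\bibitem{DL} F. Delarue, F. Lagouti\`ere, Probabilistic analysis of the upwind scheme for transport equations, \emph{Arch. Ration. Mech. Anal.} 199 (2011), 229--268.
\bibitem{DF} D. Dolgopyat, B. Fayad, Deviations of ergodic sums for toral translations I. Convex bodies, \emph{Geom. Funct. Anal.} 24 (2014), 85--115.
\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
\bibitem{MS} H. Mitake, K. Soga, Weak KAM theory for discounted Hamilton-Jacobi equations and its application, arXiv:1611.07685.
\bibitem{Ni} P. Ni, Sharp convergence rates for the vanishing discount problem with hyperbolic Aubry sets, arXiv:2609.02779.
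\bibitem{Po} J. P\"oschel, Integrability of Hamiltonian systems on Cantor sets, \emph{Comm. Pure Appl. Math.} 35 (1982), 653--696.
\bibitem{SogaMore} K. Soga, More on stochastic and variational approach to the Lax-Friedrichs scheme, arXiv:1210.2178.
\bibitem{SogaSel} K. Soga, Selection problems of $\mathbb Z^2$-periodic entropy solutions and viscosity solutions, arXiv:1501.03594.
\bibitem{SogaWalk} K. Soga, Weak KAM theory for action minimizing random walks, arXiv:2010.12193.
\bibitem{SZZ} A. Sorrentino, J. Zhang, S. Zhu, Statistical regularity and linear response of Mather measures for Tonelli Lagrangian systems, arXiv:2603.11576.
\bibitem{TZ} S. N. T. Tu, J. Zhang, On the regularity of stochastic effective Hamiltonian, arXiv:2312.15649.
\bibitem{TZZ} S. N. T. Tu, J. Zhang, S. Zhu, Convergence rate of Birkhoff average for toral quasi-periodic rotations and applications, arXiv:2608.02489.
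\end{thebibliography}

\end{document}
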